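# Square-root work for local queries of pseudo-marginal Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A local query asks for the history of one node of a Markov chain whose random inputs are fixed. We study its cost for random-scan pseudo-marginal chains with Gaussian graph priors. We fix the number of sweeps, a bound on the total edge weight at each node and a third-moment bound on the proposal ranges. None of these needs to be small.

We construct an executor that settles updates with confidence intervals built from randomly censored recursive calls. It returns the reference history with probability at least $1-\delta$. Its work after preparation, divided by $\log(2/\delta)$, has every moment of order below $1/2$ bounded uniformly over graphs and likelihoods. On any graph with $n$ nodes, $n^{1/2+o(1)}$ expected likelihood evaluations therefore suffice for polynomially small error. For binary parameters on the complete graph, order $n^{1/2}$ is necessary at error $1/n$, and order $n$ at zero error.

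For bounded parameters, maximum degree $\Delta$ and edge weights of order $1/\Delta$, the optimal worst-case cost is $\Delta^{1+o(1)}$ at error $1/\Delta$. At zero error it is $\exp[\{1/2+o(1)\}(\log\Delta)^2/\log\log\Delta]$.

## 1. Introduction

Hierarchical and spatial models link many units, while a particular inference may concern only one. The simulated values at that unit depend on accept–reject decisions made elsewhere. In a pseudo-marginal chain, each decision requires a likelihood estimate (Andrieu & Roberts, 2009). We ask how many of these estimates are needed to recover one node's history from a prescribed run.

Xu (2026) formulated this problem and introduced an executor based on decision certificates. It encloses unresolved neighbouring parameters in intervals and resolves them only when the intervals leave a decision open. On graphs of maximum degree $\Delta$, Xu bounds its expected work uniformly in graph size, for fixed history length and edge weights $O(\Delta^{-2})$. That condition excludes the usual hierarchical prior, which gives a complete graph with weights of order $1/n$. In Xu's hierarchical application, the executor evaluated almost every candidate.

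One body of related work concerns a single decision. Bardenet et al. (2014) and Korattikara et al. (2014) compare the acceptance threshold with a confidence interval obtained by subsampling. Giles & Haji-Ali (2019) concentrate inner samples near a threshold in multilevel nested simulation. In our problem, each sampled term is the outcome of earlier decisions, nested to unbounded depth. Multilevel Picard methods handle unbounded nesting for Lipschitz mean-field equations (Hutzenthaler et al., 2022), but accept–reject maps are discontinuous.

A second body of work follows dependence between updates. Feng et al. (2021) resolve Metropolis updates from partial information and bound the number of parallel rounds; see also Liu & Yin (2022). Those algorithms process the whole graph. Nguyen & Onak (2008) use a random order to control local recursion. Over $L$ sweeps, their argument gives work $\exp\{O(\Delta L)\}$.

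Local samplers draw from a stationary distribution under mixing or weak-dependence conditions (Anand & Jerrum, 2022; Liu, Wang & Yin, 2026; Liu, Wang, Yin & Zhou, 2026). They choose their own random construction, so they do not recover a prescribed run.

We develop an executor that samples neighbours and interrupts their recursive evaluation at random times. It returns the complete reference records, except with a prescribed probability (Theorem 1). The moments of its work of order below $1/2$ do not grow with the size or degree of the graph (Theorem 2). We assume a random scan, bounded total edge weight at each node and proposal ranges with finite third moments. We assume nothing about mixing or the shape of the likelihoods. For a fixed number of sweeps, $n^{1/2+o(1)}$ expected evaluations suffice (Corollary 1). With bounded parameters, this remains true for $o(\log n)$ sweeps.

For bounded parameters, weights $O(1/\Delta)$ and a fixed number of sweeps, we also determine the dependence on degree (Theorem 3). It is nearly linear with small error and quasi-polynomial with zero error. Binary models give matching lower bounds for all these exponents (Theorem 4). In particular, no refinement of deterministic certificates is sublinear for all models on the complete graph.

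## 2. Reference chains and local queries

### 2.1. Target distribution and random scan

Consider a graph on nodes $1,\ldots,n$ and the posterior
$$
\pi(\theta)\propto\prod_j\ell_j(\theta_j)\,
\exp\Big\{-\tfrac12\sum_j a_j\theta_j^2-\tfrac12\sum_{\{j,k\}}w_{jk}(\theta_j-\theta_k)^2\Big\}.
$$
The weights are symmetric and nonnegative, vanish off the edges, and satisfy
$$
\sum_k w_{jk}\le\beta\qquad(j=1,\ldots,n).\tag{1}
$$
The parameter space is the real line, an interval or a finite set of reals. The space $\{0,1\}$ gives a Potts prior on binary labels. If $\theta_j\mid\mu\sim N(\mu,\sigma_0^2)$ and $\mu\sim N(0,\sigma_0^2)$, integrating out $\mu$ gives the complete graph with $\beta=\sigma_0^{-2}$.

A *record* consists of a parameter, its auxiliary variables and a nonnegative unbiased likelihood estimate. Initial records are fixed and have positive estimates. Proposals are additive random walks or independent of the current value.

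Each node is updated at the times of an independent unit-rate Poisson process on $(0,L]$. Equivalently, there are $T\sim\mathrm{Poisson}(nL)$ updates at uniformly chosen nodes. We identify an update with its time $t$ and write $j_t$ for its node. Each update carries independent proposal inputs and a uniform threshold $U_t$. Together with the schedule, these are the *reference inputs*. Let $F$ denote the schedule and proposal inputs.

With $\Lambda_t$ the log Metropolis–Hastings ratio, the candidate replaces the old record when
$$
U_t<\alpha_t=\psi(\Lambda_t),\qquad \psi(x)=\min(1,e^x).
$$

Let $[l_j,l_j+A_j]$ contain the initial parameter at $j$ and every candidate there that can have a positive estimate, whatever the decisions. This interval depends only on the part of $F$ at node $j$. Following Xu (2026), we may take $A_j$ to be the sum of the absolute increments for a random walk. For independent proposals, we take the range of the initial value and the candidates. We assume
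$$
E(A_j^3)\le\bar A^3,\tag{2}
$$
both for the original process and after inserting one further update at $j$ at any fixed time. Put
$$
\lambda=\beta L\bar A^2 .
$$
Uniformly bounded initial parameters and proposal third moments imply (2). We speak of *bounded parameters* when the parameter space lies in a known interval of length $\bar A$. We then take $A_j=\bar A$.

Write $r_{jk}=w_{jk}A_jA_k$ and $r_j=\sum_k r_{jk}$. For an update at $j$ from $x$ to $\vartheta$, neighbour $k$ contributes $w_{jk}(\vartheta-x)\theta_k$ to $\Lambda_t$. Hence
$$
\Lambda_t=C_t+\sum_k r_{jk}X_{tk},\qquad 0\le X_{tk}\le1,\tag{3}
$$
where
$$
A_jA_kX_{tk}=
\begin{cases}
(\vartheta-x)(\theta_k-l_k),&\vartheta\ge x,\\
(x-\vartheta)(l_k+A_k-\theta_k),&\vartheta<x.
\end{cases}
$$
The term $C_t$ is determined by the old record, the candidate and the sums $\sum_kw_{jk}$, $\sum_kw_{jk}l_k$ and $\sum_kw_{jk}A_k$. For a zero candidate estimate, set $C_t=-\infty$. Set $X_{tk}=0$ in that case, and also when $A_jA_k=0$.

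### 2.2. Executors and computational work

A query requests all records of one node on $[0,L]$. Several nodes can be handled separately, with a union bound for the error.

An executor may use its own random numbers. It has *error* $\delta$ if, for every choice of likelihood estimators, it returns the reference records with probability at least $1-\delta$. The probability is over the reference inputs and the executor's random numbers. Xu's executor has zero error.

Let $N$ count candidate likelihood evaluations, including repeats. Let $W\ge N$ count steps. One step comprises at most one candidate evaluation and a bounded number of exact arithmetic operations, indexed lookups and random draws. Drawing a neighbour of $j$ with probabilities $r_{jk}/r_j$ counts as one random draw.

As in Xu (2026), preparation is charged separately. It covers the initial records, reference inputs, ranges, neighbour sums and sampling tables. It evaluates no candidates. Computing initial estimates only when needed would add at most $N+1$ evaluations.

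## 3. Execution with sampled certificates

### 3.1. Censored runs and confidence intervals

The sum in (3) is $r_j$ times an average over neighbours. A few neighbours may be very expensive to resolve. We therefore censor each run at a random time and weight completed runs by their inverse completion probabilities, as in Horvitz & Thompson (1952) and Rhee & Glynn (2015).

Consider a randomized computation with output $X\in[0,1]$ and running time $\tau\in[1,\infty]$. Fix a budget $c\ge1$. Independently draw $\xi$ uniformly on $(0,1)$ and set $\Gamma=\min(c,\xi^{-2})$. A run censored at $\Gamma$ reveals
$$
D=\min(\tau,\Gamma),\qquad Z=\tau^{1/2}X\,\mathbf 1\{\tau\le\Gamma\}.
$$
Repeat independently, and let $R$ be the first index with $D_1+\cdots+D_R\ge32c$. The total time is less than $33c$. Define
$$
[J^-,J^+]=\frac1R\sum_{i=1}^RZ_i\ \pm\ \frac{220\,c^{1/2}}{R}.\tag{4}
$$

**Lemma 1.** *Let $g=E\{\min(\tau,c)^{1/2}\}$, and suppose that $|E(X\mathbf 1\{\tau\le c\})-x^*|\le2gc^{-1/2}$. With probability at least $3/4$, the interval (4) contains $x^*$ and has length at most $55gc^{-1/2}$.*

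*Proof.* Since $\mathrm{pr}(\Gamma\ge x)=x^{-1/2}$ for $1\le x\le c$,
$$
E(Z)=E(X\mathbf 1\{\tau\le c\}),\qquad E(Z^2)\le g,\qquad d:=E(D)=2g-1\in[g,2g].
$$
Also $\mathrm{var}(D)\le cd$. Put $R_+=\lceil64c/d\rceil\le96c/g$. Chebyshev's inequality for partial sums of the $D_i$ gives
$$
\mathrm{pr}(R\le16c/d)\le1/16,\qquad \mathrm{pr}(R>R_+)\le1/16 .
$$
Kolmogorov's maximal inequality gives
$$
\mathrm{pr}\Big[\max_{m\le R_+}\Big|\sum_{i\le m}\{Z_i-E(Z)\}\Big|>28c^{1/2}\Big]\le\frac{96}{784}<\frac18 .
$$
Outside these three events, $8c/g<R\le96c/g$. The sampling error is at most $28c^{1/2}/R$, and the bias is at most $2gc^{-1/2}\le192c^{1/2}/R$. The length is $440c^{1/2}/R\le55gc^{-1/2}$. ∎

The executor does not need to know $g$. This one quantity controls the variance, the censoring bias and the mean cost of a run. The number of runs that fit in the budget therefore measures the accuracy.

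Given an interval for $x^*=\sum_k r_{jk}X_{tk}/r_j$, the *sampled certificate* is
$$
\begin{cases}
\text{accept},&U_t<\psi(C_t+r_jJ^-),\\
\text{reject},&U_t\ge\psi(C_t+r_jJ^+),\\
\text{undecided},&\text{otherwise}.
\end{cases}\tag{5}
$$
If the interval contains $x^*$, any decision in (5) is the reference decision. The function $\psi$ is 1-Lipschitz, so a decision is then made whenever $r_j(J^+-J^-)$ is less than the *margin*
$$
V_t=|U_t-\alpha_t| .
$$

### 3.2. Recursive execution and correctness

Algorithm 1 keeps a stack of the nodes being processed, with their histories so far. Nothing else is shared between calls. All budgets are powers of two.

**Algorithm 1.** Query execution with sampled certificates.

*Test*$(t,c)$, given the old record and candidate at update $t$, with $j=j_t$:

1. If $r_j=0$, decide from $C_t$.
2. Otherwise form (4). One run draws $k$ with probability $r_{jk}/r_j$, calls Trace$(k,t,c)$ and computes $X_{tk}$ from the result.
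3. Return the outcome of (5).

*Trace*$(k,t,c)$, which seeks the history of $k$ on $[0,t]$:

1. Take one step. If $k$ is on the stack, return its stored history. Otherwise push $k$ with its initial record.
2. Process the updates $u\le t$ at $k$ in order. For each, evaluate the candidate in one step. Then, for $b=1,2,4,\ldots$, run a *round* of $\lceil8\log(8c/b)\rceil$ independent calls to Test$(u,b)$. Adopt the first decision that obtains a strict majority in a round, and move to the next update.
3. Pop $k$ and return its history.

*Query*$(j,\delta)$:

1. At stage $i=1,2,\ldots$, make $\lceil8\log(2^i/\delta)\rceil$ independent calls to Trace$(j,L,2^i)$.
2. Return the first history that obtains a strict majority in a stage.

A call to Test$(u,b)$ is charged exactly $34b$ steps in advance, which covers its work. Trace gives up, and restores the stack, rather than begin a step or round that would take its total charge above $c$. Its running time $\tau$ is its total charge if it finishes, and $\infty$ otherwise. A censored run stops in the same way at $\Gamma$.

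Cheap tests are repeated many times and expensive tests only a few times. This avoids a logarithmic loss at every level of recursion. Høyer et al. (2003) use error reduction in a similar way for search with noisy inputs.

**Theorem 1.** *For every realization of the reference inputs and every $0<\delta<1$, Query$(j,\delta)$ returns a history different from the reference history with probability at most $\delta$.*

*Proof.* Suppose that each of $m$ independent trials is bad with probability at most $1/4$. By Hoeffding's inequality, at least half are bad with probability at most $e^{-m/8}$.

We prove two claims by induction on $c$, for calls whose stack and supplied records are correct:

1. Trace returns a wrong history with probability at most $E\{\min(\tau,c)\}/(8c)$.
2. Test returns a wrong decision with probability at most $1/4$.

Trace$(k,t,c)$ runs only rounds with $b\le c/34$. If its earlier decisions are correct, the second claim at budget $b$ shows that such a round adopts a wrong decision with probability at most $b/(8c)$. The budgets of all rounds run sum to at most $\min(\tau,c)$. Summing over the first wrong round proves the first claim.

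The runs within Test$(t,c)$ are independent and identically distributed. A run that finishes correctly gives the reference value of $X_{tk}$. The bias in Lemma 1 is therefore at most
$$
\mathrm{pr}(\tau>c)+E\{\min(\tau,c)\}/(8c)\le2gc^{-1/2}.
$$
Lemma 1 now proves the second claim.

Stage $i$ of Query returns a wrong history with probability at most $2^{-i}\delta$. Summing over stages completes the proof. ∎

## 4. Work bounds for local queries

### 4.1. Arbitrary graphs

**Theorem 2.** *Assume the random scan of §2.1 and conditions (1) and (2). For every $0<s<1/2$, there is a constant $K$, depending only on $s$, such that the work of Query$(j,\delta)$ satisfies*
$$
E(W^s)\le K(1+L)e^{K\lambda}\{\log(2/\delta)\}^s .\tag{6}
$$
*The bound holds for every graph and all likelihood estimators. In particular, Query terminates almost surely.*

The proof assigns each update a difficulty, which is the $s$th power of a sufficient budget. Averaging over the update's threshold bounds its expected difficulty by a linear combination of earlier difficulties. Linearity removes any need to control dependence between neighbours. The random order then makes the sum over paths converge at every coupling strength. Details are in Supplementary Material, §S1.1.

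**Corollary 1.** *Assume the conditions of Theorem 2.*

*(a) Run Query, but switch to full execution if its work would exceed $T$. This executor has error $\delta$ and, for every $0<s<1/2$,*
$$
E(N)\le1+K(1+L)e^{K\lambda}(nL)^{1-s}\{\log(2/\delta)\}^s,
$$
*where $K$ depends only on $s$. Thus $E(N)\le n^{1/2+o(1)}$ if $\lambda=o(\log n)$ and both $L$ and $\log(1/\delta)$ are at most $n^{o(1)}$. On the complete graph with equal weights, the same bounds hold for $E(W)$.*

*(b) For fixed $\lambda$ and $L$, there is an executor with error $\delta$ and $E(W)\le\delta^{-1-o(1)}$ as $\delta\to0$, uniformly over graphs.*

*Proof.* Let $W_0$ be the work of Query without switching. In (a),
$$
N\le2\min(W_0,T)\le2W_0^s(2nL)^{1-s}+2(T-2nL)_+ ,
$$
and $E(T-2nL)_+\le\mathrm{var}(T)/(4nL)=1/4$. Apply (6). The executor does not depend on $s$, which may be taken arbitrarily close to $1/2$. With equal weights on the complete graph, full execution maintains $\sum_k\theta_k$ and takes one step per update.

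For (b), run Query$(j,\delta/2)$ and let $B$ be its bound in (6). Stop after $m=(2B/\delta)^{1/s}$ steps. By Markov's inequality, this adds at most $\delta/2$ to the error. The expected work is at most $Bm^{1-s}=B^{1/s}(2/\delta)^{1/s-1}$. Let $s\uparrow1/2$. ∎

### 4.2. Graphs of bounded degree

The *predecessors* of an update $t$ are the last updates before $t$ at $j_t$ and at each of its neighbours, where these exist.

We resolve an update by first making an *attempt* of limited cost. If the attempt gives no answer, we resolve all predecessors in the same way and evaluate (3) directly. Resolved updates are cached, but attempts do not read this cache. We apply the procedure to the last update at the queried node. Each attempt returns the node's whole history up to that update, so this answers the query.

For positive error, the attempt is a truncated version of Query. For zero error, it applies deterministic certificates at increasing recursion depths, up to order $\log\Delta$.

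**Theorem 3.** *Fix $\beta$, $L$ and $\bar A$. Consider the random scan with bounded parameters, maximum degree at most $\Delta\ge3$ and $w_{jk}\le\beta/\Delta$. The following bounds are uniform over graph size and likelihood estimators.*

*(a) For every $\eta>0$ and $0<\delta<1$, there is an executor with error $\delta$ and*
$$
E(W)\le K\Delta^{1+\eta}\log(2/\delta),
$$
*where $K$ depends only on $\eta$, $\beta$, $L$ and $\bar A$.*

*(b) There is an executor with zero error and*
$$
E(W)\le\exp\Big[\Big\{\frac12+o(1)\Big\}\frac{(\log\Delta)^2}{\log\log\Delta}\Big]\qquad(\Delta\to\infty).
$$

Failed attempts are dependent, because one difficult update can obstruct many later ones. The proof attributes the difficulty of each update to a single predecessor. This produces a forest, and a chain of failures can be reduced to a chain of disjoint trees. The argument is in Supplementary Material, §§S1.2–S1.4.

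### 4.3. Lower bounds for all executors

Take binary parameters, initial labels zero, proposals uniform on $\{0,1\}$ and deterministic likelihoods with $\ell_j(0)=1$. The executor may read the graph and all reference inputs free of charge. It learns $\ell_j(1)$ only through an evaluation at $j$. It need only return the final label of one node.

**Theorem 4.** *Fix $\beta,L,\eta>0$. There is $\kappa>0$ such that, for all sufficiently large $n$ and $\Delta$, the following hold in this binary family. In each case the bound holds for some choice of likelihoods, which may depend on the executor and on $m$.*

*(a) On the complete graph with weights $\beta/n$, every executor with error $\delta$ satisfies*
$$
\delta+\mathrm{pr}(N>m)\ge\kappa m^{-1/2}\qquad(m=1,\ldots,\lfloor\kappa n\rfloor).
$$

*(b) On some tree of maximum degree $\Delta$ with weights $\beta/\Delta$, every executor with error $1/\Delta$ has $E(N)\ge\kappa\Delta^{1-\eta}$.*

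*(c) On the complete graph with weights $\beta/n$, every executor with zero error has $E(N)\ge\kappa n$.*

*(d) On some tree of maximum degree $\Delta$ with weights $\beta/\Delta$, every executor with zero error has*
$$
E(N)\ge\exp\Big[\Big\{\frac12-o(1)\Big\}\frac{(\log\Delta)^2}{\log\log\Delta}\Big].
$$

For $\delta\le\kappa/2$, take $m=\lfloor\min\{\kappa n,\kappa^2/(4\delta^2)\}\rfloor$ in (a). Then $E(N)$ is at least a constant times $\min(n^{1/2},\delta^{-1})$. The same choice shows that (6) fails for every $s>1/2$, whatever executor is used.

Parts (a) and (b) hide a small bias in the likelihoods. Parts (c) and (d) count the nodes needed to prove that an acceptance occurred. The proofs are in Supplementary Material, §S1.5. Table 1 collects the resulting rates.

**Table 1.** Optimal worst-case expected numbers of likelihood evaluations, for fixed $\beta$, $L$ and $\bar A\ge1$.

| Class of models | Positive error | Zero error |
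|---|---|---|
| $n$ nodes, under (1) and (2) | $n^{1/2+o(1)}$ at $\delta=1/n$ | $\Theta(n)$ |
| Degree $\Delta$, as in Theorem 3 | $\Delta^{1+o(1)}$ at $\delta=1/\Delta$ | $\Delta^{\{1/2+o(1)\}\log\Delta/\log\log\Delta}$ |
| All graphs, under (1) and (2) | $\delta^{-1-o(1)}$ | Unbounded |

## 5. Discussion

A deterministic certificate must allow every unresolved neighbour to take its least favourable value. A sampled certificate only has to estimate their average. The results show that this advantage survives unbounded nesting and dependence between neighbouring histories. The chain and its inputs are unchanged. Outside an event of probability $\delta$, so are the returned parameters, auxiliary variables and estimates.

The results are asymptotic. The constants in Algorithm 1 are large, and we make no claim about elapsed time at moderate graph sizes. The lower bounds use binary parameters, so they establish optimality over the stated classes rather than for each continuous model.

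The bound (6) grows exponentially with $\lambda$ and does not cover arbitrarily long runs. A bound uniform in $L$ would require the chain to forget both neighbouring states and its own earlier records. Combining sampled certificates with regeneration is a natural next problem.

# Supplementary material

## S1. Additional proofs

The constant $K$ may change between occurrences. Let $\mathcal F_t$ be generated by $F$ and the thresholds before $t$. It determines $\alpha_t$ and is independent of $U_t$. Hence, for any $\mathcal F_t$-measurable interval $\mathcal I$,
$$
\mathrm{pr}(V_t\in\mathcal I\mid\mathcal F_t)\le2|\mathcal I|.\tag{S1}
$$
In particular, all margins are positive almost surely.

We use the multivariate Mecke equation (Last & Penrose, 2017, Ch. 4). It evaluates the expected sum of a nonnegative function over ordered tuples of distinct updates. One sums over their nodes, integrates over their times, and takes the expectation with those updates inserted with fresh inputs.

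### S1.1. Work on arbitrary graphs

Fix $0<s<1/2$. Put $\sigma=s/2+1/4$ and $p=\sigma/s$, so that $p>1$ and $2p<1/s$.

**Lemma S1.** *Fix the reference inputs and a call to Trace$(k,t,c)$ with a correct stack. If $k$ is on the stack, put $H=1$. Otherwise, suppose that each update $u\le t$ at $k$ has a number $h_u\ge1$ with the following property: given correct records, Test$(u,b)$ returns the reference decision with probability at least $3/4$ whenever $b^s\ge h_u$. Put $H=1+\sum_uh_u$ in this case. Let $y=H/c^s$. There is $K_0\ge4$, depending only on $s$, such that:*

*(i) if $K_0y^{2p}\le1$, Trace returns the reference history within $K_0cy^{2p}$ steps with probability at least $1-y^{2p}/2\ge7/8$;*

*(ii) in all cases, $E\{\min(\tau,c)^{1/2}\}\le2(K_0c)^{1/2}\min(1,y)^p$.*

*Proof.* If $k$ is on the stack, the sums below are empty. Let $b_u$ be the least power of two with $b_u^s\ge h_u$, so $b_u\le2h_u^{1/s}$. Suppose that $4y^{2p}\le1$. Then $y^{1/s}\le1/4$ and $b_u\le c$.

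Call a round bad if it adopts a wrong decision, or if it has budget $b_u$ and adopts none. Before the first bad round, a round of budget $b$ is bad with probability at most $b/(8c)$. Some round is therefore bad with probability at most
$$
\sum_u\frac{2b_u}{8c}\le\frac{H^{1/s}}{2c}\le\frac{y^{2p}}2 .
$$
We have $\lceil8\log(8c/b)\rceil\le K(c/b)^{1-2\sigma}$ for $b\le c$. Without a bad round, the charge needed to finish is at most
$$
1+\sum_u\Big\{1+\sum_{b\le b_u}34b\lceil8\log(8c/b)\rceil\Big\}
\le K_0c^{1-2\sigma}\Big(1+\sum_uh_u^{2p}\Big)\le K_0cy^{2p},
$$
where $b$ runs over powers of two. This fixes $K_0$. If the bound is at most $c$, Trace does not give up, which proves (i).

Under the condition of (i), the expectation in (ii) is at most $c^{1/2}(K_0^{1/2}y^p+y^{2p}/2)$. Otherwise use $\min(\tau,c)\le c$. ∎

For a set $S$ of stacked nodes, define difficulties recursively in time. With $j=j_u\in S$, put
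$$
\phi_{u,S}(x)=220K_0^{1/2}\sum_kr_{jk}\min\{1,H(k,u,S)/x\}^p,
$$
$$
h(u,S)=\min\{x\ge1:\phi_{u,S}(x)\le V_u\},\tag{S2}
$$
$$
H(k,t,S)=
\begin{cases}
1,&k\in S,\\
1+\sum_{u\le t:\,j_u=k}h(u,S\cup\{k\}),&k\notin S.
\end{cases}
$$

The numbers $h(u,S)$ have the property required in Lemma S1, by induction on $u$. Indeed, apply Lemma S1(ii) to each neighbour and then Lemma 1, whose bias condition was checked in Theorem 1. With probability at least $3/4$, the interval in Test$(u,b)$ is valid and
$$
r_j(J^+-J^-)\le\phi_{u,S}(b^s)/2 .
$$
If $b^s\ge h(u,S)$, the right side is less than $V_u$, so the test returns the reference decision.

**Lemma S2.** *For a constant $K$ depending only on $s$, $E\{H(j,L,\varnothing)\}\le(1+L)e^{K\lambda}$.*

*Proof.* The function $\phi_{u,S}$ is $\mathcal F_u$-measurable. For $x\ge1$, the event $h(u,S)>x$ is the event $V_u<\phi_{u,S}(x)$. By (S1) and $p>1$,
$$
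E\{h(u,S)\mid\mathcal F_u\}\le1+2\int_0^\infty\phi_{u,S}(x)\,dx=1+K_1\sum_kr_{j_uk}H(k,u,S),
$$
where $K_1=440K_0^{1/2}p/(p-1)$. Take expectations given $F$ and iterate:
$$
E\{H(j,L,\varnothing)\mid F\}\le1+\sum_{d\ge0}K_1^d\sum_{u_0>\cdots>u_d}(1+K_1r_{k_d})\prod_{i=1}^dr_{k_{i-1}k_i}.
$$
The inner sum is over updates at distinct nodes $k_0=j,k_1,\ldots,k_d$.

After expanding $r_{k_d}$, each $A_k$ appears with exponent at most three. Ranges at distinct nodes are independent, and the Mecke equation inserts at most one update per node. Conditions (1) and (2) therefore bound the expectation of the $d$th term by
$$
(K_1\beta\bar A^2)^d(1+K_1\beta\bar A^2)\frac{L^{d+1}}{(d+1)!}.
$$
The total is at most $1+(L+K_1\lambda)e^{K_1\lambda}\le(1+L)e^{2K_1\lambda}$. ∎

*Proof of Theorem 2.* Apply the preceding construction with $s'=s/2+1/4$ in place of $s$, and write $H=H(j,L,\varnothing)$. Let $i_0$ be the first stage at which the condition of Lemma S1(i) holds. Then $2^{s'i_0}\le KH$.

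Let $I$ be the last stage run. Given the reference inputs, Hoeffding's inequality gives $\mathrm{pr}(I>i)\le2^{-i}$ for $i\ge i_0$. Hence the conditional expectation of $2^{s'I}$ is at most $KH$. Since $W\le K2^II\log(2/\delta)$, we have
$$
W^s\le K2^{s'I}\{\log(2/\delta)\}^s.
$$
Lemma S2 gives (6). ∎

### S1.2. A forest bound

In §§S1.2–S1.4, assume the conditions of Theorem 3. Constants may depend on $s,\beta,L,\bar A$. Let $j$ be the queried node. Write $|k|$ for the graph distance from $j$ to $k$, and $|t|=|j_t|$.

For updates $u<t$, set $q(t,u)=1$ if their nodes coincide, and $q(t,u)=1/\Delta$ if they are adjacent. Set $q=0$ otherwise. Summing $q$ over either node, with the other fixed, gives at most 2.

Suppose that each update $t$ receives a mark $Y_t\ge1$ and at most one *parent* among its predecessors. Both are determined by $F$ and the random variables attached to updates up to and including $t$. We call the forest *regular* if, for a constant $K_2$,
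$$
E(Y_t\mid\mathcal F_t)\le K_2,\qquad
E(Y_t\mathbf 1\{u\text{ is the parent of }t\}\mid\mathcal F_t)\le K_2q(t,u).\tag{S3}
$$
If updates carry private random numbers, $\mathcal F_t$ includes those of earlier updates.

Let $G_t$ be the product of the marks of $t$ and all its ancestors. Call $t$ *hard* if $G_t>M$. Start from the last update at $j$, and allow moves from a hard update to any of its predecessors. Let $\mathcal C$ be the set of updates reached.

**Lemma S3.** *For a regular forest, there is $K_3\ge1$, depending only on $K_2$ and $L$, such that $M=2K_3(\Delta+1)$ gives*
$$
E\sum_{t\in\mathcal C}2^{|t|}G_t\le2K_3 .
$$

*Proof.* For $t\in\mathcal C$, choose a chain of moves leading to $t$, and let $u_0$ be its first element. Given $u_i$, let $v_i$ be the last element of the chain in the same tree as $u_i$. If $v_i\ne t$, let $u_{i+1}$ be the next element. We obtain pairs $(u_0,v_0),\ldots,(u_m,v_m)$ in distinct trees. Here $v_m=t$, and $v_i$ is hard for $i<m$.

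Let $\mathcal Y_i$ be the union of the ancestral lines of $u_i$ and $v_i$, including these updates. It consists of three paths, possibly of length zero, joined at the update where the lines meet. The sets $\mathcal Y_i$ are disjoint, and $|t|$ is at most their total size. Consequently,
$$
2^{|t|}G_t\le M^{-m}\prod_{i=0}^m\prod_{v\in\mathcal Y_i}2Y_v .
$$

Sum the right side over all possible sequences of disjoint sets of this form, with indicators for their parent relations. Apply (S3) from the latest update to the earliest. Given $F$, each update contributes at most $2K_2$, and each parent relation contributes a factor $q$.

Now apply the Mecke equation. Fix the node of $u_i$ and the three path lengths $d_1,d_2,d_3$. Summing over the other nodes of $\mathcal Y_i$ gives at most $2^{d_1+d_2+d_3}$. The meeting time contributes at most $L$. Times are ordered along each path, so a path of length $d$ contributes at most $L^d/d!$. Summing over the lengths bounds the contribution of $\mathcal Y_i$ by
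$$
K_3=\max\{1,\,2K_2L\exp(12K_2L)\}.
$$
The node of $u_0$ is $j$. Given $v_i$, the node of $u_{i+1}$ has at most $\Delta+1$ possible values. The total is at most
$$
\sum_{m\ge0}K_3^{m+1}\{(\Delta+1)/M\}^m=2K_3 . \qquad\blacksquare
$$

We construct parents by the following *selection rule*, which adapts the live-edge construction of Kempe et al. (2003). Take countably many $\mathcal F_t$-measurable items, each with a value and a mass. Suppose that the total mass is finite and that only finitely many items have values below any given bound.

Order the items by decreasing value, breaking ties in a fixed way. An item of mass $z$, preceded by total mass $z_0$, is selected if $z_0<V_t\le z_0+z$. By (S1), this has conditional probability at most $2z$. If an item is selected, the items of strictly greater value have total mass less than $V_t$. If none is selected, the whole mass is less than $V_t$.

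### S1.3. Degree bound with positive error

*Proof of Theorem 3(a).* Define difficulties as in (S2), but always use the second case in the formula for $H$. Write $\bar h_t$ for the resulting difficulty of update $t$, and $\bar H_t$ for that of node $j_t$ through time $t$. By monotonicity, $H(j_t,t,\varnothing)\le\bar H_t$. Let $H_k$ be the value of $\bar H$ at the predecessor of $t$ at node $k$, or 1 if there is none. Then $\bar H_t=H_{j_t}+\bar h_t$.

We have
$$
\min(1,H_k/x)^p\le\sum_{i\ge1}2^{-p(i-1)}\mathbf 1\{2^iH_k>x\}.
$$
Apply the selection rule to pairs $(k,i)$, where $k$ is a neighbour and $i\ge1$. Give this pair value $2^iH_k$ and mass $220K_0^{1/2}r_{j_tk}2^{-p(i-1)}$. If $(k,i)$ is selected, then $\bar h_t\le2^iH_k$. If none is selected, then $\bar h_t=1$, and we put $i=0$.

Set $Y_t=2^{i+1}$. Among the existing predecessors at $j_t$ and at the selected neighbour, choose one with the larger $\bar H$ as the parent. Induction gives $\bar H_t\le G_t$. Since $p>1$ and $r_{jk}\le\beta\bar A^2/\Delta$, condition (S3) holds. Triple its constant, and take $M$ from Lemma S3.

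The attempt at $t$ is Query for the history of $j_t$ on $[0,t]$. It uses private random numbers and error parameter
$$
\delta_t=\frac{\delta}{2M(1+L)(2\Delta)^{|t|}} .
$$
Stop it after the first stage $i$ with $K_0(M/2^{si})^{2p}\le1$. There are at most $\Delta^d$ nodes at distance $d$. By Theorem 1, some attempt gives a wrong answer with probability at most $E(\sum_t\delta_t)\le\delta$.

If $\bar H_t\le M$, the attempt gives no answer with probability at most $1/M$, conditionally on the reference inputs. On that event, multiply $Y_t$ by $2M$. This multiplies the expectations in (S3) by at most 3, as already allowed. Every failed attempt is now hard, so all attempted updates lie in $\mathcal C$.

An attempt has $O(\log M)$ stages, and stage $i$ costs at most $K2^i\log(1/\delta_t)$. Once the condition of Lemma S1(i) holds at stage $i$, the next stage is reached with probability at most $2^{-i}$. Given the reference inputs, the expected cost of the attempt is therefore at most
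$$
K\{\min(\bar H_t,M)^{1/s}+\log M\}\log(1/\delta_t)
\le KM^{1/s-1}\,2^{|t|}\bar H_t\log(\Delta/\delta).
$$
Whether $t$ is attempted depends only on attempts at later updates. It is thus conditionally independent of the private numbers of $t$. Expanding a failed attempt costs $O(\Delta)\le KG_t$. Lemma S3 gives
$$
E(W)\le K\Delta^{1/s-1}\log(\Delta/\delta).
$$
Choose $s$ with $1/s-1<1+\eta$. ∎

### S1.4. Degree bound with zero error

*Proof of Theorem 3(b).* Define Depth$(t,i)$ as follows. For $i=0$, it gives no answer. Otherwise it runs passes $i'=1,\ldots,i$. Pass $i'$ calls Depth$(u,i'-1)$ on every predecessor $u$. If the old record is then known, it evaluates the candidate and bounds (3), allowing $X_{tk}\in[0,1]$ for unresolved neighbours. The procedure returns as soon as these bounds decide the update. Every answer is correct.

Give absent predecessors level zero. Define the level $\nu_t$ to be the least integer $i\ge1$ satisfying two conditions:

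1. The predecessor at $j_t$ has level less than $i$.
2. The sum of $r_{j_tk}$, over neighbours whose predecessors have level at least $i$, is less than $V_t$.

By induction, Depth$(t,i)$ answers by pass $\nu_t$ whenever $i\ge\nu_t$.

Apply the selection rule to the predecessors at neighbouring nodes, with levels as values and masses $r_{j_tk}$. Among the selected predecessor and the one at $j_t$, where they exist, choose one with the larger level as the parent. Then $t$ has at least $\nu_t-1$ ancestors. With all marks equal to 2, the forest is regular and $G_t\ge2^{\nu_t}$.

Take $M$ from Lemma S3 and $I=\lceil\log_2M\rceil$. Use Depth$(t,I)$ as the attempt. A failed attempt is hard, so again all attempted updates lie in $\mathcal C$.

Each pass within an attempt is specified by a chain of successive predecessors $t_0,\ldots,t_d$ and pass numbers $I\ge i_0>\cdots>i_d\ge1$. It is run only if $\nu_{t_e}\ge i_e\ge d-e+1$ for every $e$. Let $P_d(k)$ count the chains that start at node $k$ and in which each $t_e$ has at least $d-e$ ancestors. The total cost $W_k$ of attempting every update at $k$ satisfies
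$$
W_k\le K\Delta2^I\sum_{d<I}P_d(k).\tag{S4}
$$

Put $Q=\lceil\log_2\Delta\rceil+2$. The power $P_d(k)^Q$ counts lists of $Q$ chains. Process their updates in order, maintaining a set $\mathcal B$ of recorded updates. When an update requires $b$ ancestors, follow its ancestral line until it meets $\mathcal B$ or has traversed $b$ edges. Record this path. At all times $|\mathcal B|\le QI^2$.

The list of recorded paths determines the chains, and it prescribes at most one parent for each update. By (S3), its probability given $F$ is at most the product of $K_2q$ over its edges. Apply the Mecke equation, summing over the paths from last to first.

A path that avoids $\mathcal B$ has at most $\Delta+1$ starting nodes. It contributes at most $(\Delta+1)L(2K_2L)^b/b!$. For a path that meets $\mathcal B$, choose the meeting update and sum outwards from it. Such paths contribute at most $QI^2e^{2K_2L}$. Therefore
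$$
\{E\,P_d(k)^Q\}^{1/Q}\le\prod_{b=0}^{d}\Big\{(\Delta+1)L\frac{(2K_2L)^b}{b!}+QI^2e^{2K_2L}\Big\}.
$$

Let $\Omega=\max_k\{E(W_k^Q)\}^{1/Q}$. Since $I$ and $Q$ are $O(\log\Delta)$, (S4) gives
$$
\log\Omega\le O(\log\Delta\log\log\Delta)+\sum_{b<I}(\log\Delta-\log b!+Kb)_+ .
$$
Terms with $b\le\log\Delta/(\log\log\Delta)^2$ contribute $o\{(\log\Delta)^2/\log\log\Delta\}$. For the other terms, $\log b!-Kb=\{1+o(1)\}b\log\log\Delta$ uniformly. Summing the resulting arithmetic progression gives
$$
\log\Omega\le\Big\{\frac12+o(1)\Big\}\frac{(\log\Delta)^2}{\log\log\Delta}.
$$

Finally,
$$
W_k\le2^{|k|}\Omega+W_k^Q(2^{|k|}\Omega)^{1-Q}.
$$
Sum the first term over nodes met by $\mathcal C$ and the second over all nodes connected to $j$. By Lemma S3, the expected cost of all attempts is at most
$$
2K_3\Omega+\Omega\sum_{d\ge0}\Delta^d2^{-d(Q-1)}\le(2K_3+2)\Omega .
$$
Expanding the failed attempts adds at most $KE(\sum_{t\in\mathcal C}G_t)\le K$. ∎

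### S1.5. Lower bounds

*Proof of Theorem 4.* With common edge weight $w$, the log ratio for a move from 0 to 1 at $k$ is $y_k+w\sum_{l\sim k}\theta_l$. Here $y_k$ equals $\log\ell_k(1)$ plus a known constant. The reverse move has the opposite log ratio. We use three types of node.

- A *blocked* node has $y_k=-\infty$ and stays at 0.
- A *free* node has $y_k=-\beta$. It accepts every move to 0. It accepts a move to 1 with probability $\exp(-\beta+w\sum_{l\sim k}\theta_l)\in[e^{-\beta},1]$.
- A *forced* node accepts every move to 1 and no move to 0.

For fixed inputs, all labels are monotone in the types. A forced node is the limit of $y_k=y$ as $y\to\infty$. For $y\ge0$, the actual and limiting trajectories differ with probability at most $nLe^{-y}$. We may therefore prove error bounds for the limiting trajectory and then take $y$ large.

Consider a complete tree of height $d$ with $B$ children per internal node and $w=\beta/(B+1)$. Query its root. Divide $(0,L]$ into $d+1$ equal windows, numbered from zero. Call a node of height $i$ *timely* if it has exactly one update, this update lies in window $i$, and it proposes 1. This has probability
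$$
\rho=e^{-L}L/\{2(d+1)\}.
$$
Until a timely node is updated, its children's subtrees evolve independently with their parent held at 0.

**Parts (a) and (b).** Fix $d$; constants may depend on it. Make all internal nodes free. Let each leaf be forced independently with probability $1/2$ under a first law, and $1/2+\varepsilon$ under a second. The other leaves are blocked.

The leaves ignore their neighbours. For $d=1$, we may therefore join them all and obtain the complete graph with $n=B+1$. Let $P\le P'$ be the probabilities, under the two laws and given the reference inputs, that the root ends at 1.

We first bound the mean difference. Couple the leaf types monotonically. For a node of height $i$ whose parent is held at 0, let $S_i$ be the infimum of its expected label difference from the end of window $i$ onwards. Restricting to the event that the node is timely gives $S_0\ge\rho\varepsilon$ and $S_i\ge\rho e^{-\beta}wBS_{i-1}$. Since $wB\ge\beta/2$,
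$$
E(P'-P)\ge\kappa_1\varepsilon\tag{S5}
$$
for a constant $\kappa_1>0$.

We next bound the conditional variances. Under either law, draw the leaf types twice independently, using the same reference inputs. Let $e_i$ be the supremum, over deterministic parent trajectories, of the probability that the two histories of a node of height $i$ differ. Then $e_0\le1$.

For $i\ge1$, condition on the times and proposals of this node's $T_0$ updates. At a first disagreement, the two copies share one of at most $2^{T_0}$ earlier histories. Fix an update and such a history, and use it to drive the children's subtrees. Their label differences are independent and symmetric, with second moments at most $e_{i-1}$. The two acceptance probabilities thus differ by at most $w(Be_{i-1})^{1/2}$ in expectation, and they are independent of the update's threshold. A union bound gives
$$
e_i\le\beta\,E(T_02^{T_0})\,(e_{i-1}/B)^{1/2}.
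$$
The two root labels differ with probability $2E\{P(1-P)\}$ under the first law, and similarly under the second. Hence
$$
E\{P(1-P)\}+E\{P'(1-P')\}\le KB^{-1+2^{-d}} .\tag{S6}
$$

Stop the executor if it requests more than $m$ evaluations, and let it guess. Given the reference inputs, it observes at most $m$ independent leaf types. Take $\varepsilon=1/(6m^{1/2})$. By Pinsker's inequality, its two output laws differ in total variation by at most $\varepsilon(2m)^{1/2}<1/4$.

With $x=P'-P$, its two conditional error probabilities therefore sum to at least
$$
(x-1/4)_+\ge\tfrac34x-x(1-x)\ge\tfrac34x-P(1-P)-P'(1-P').
$$
The last step uses $1-x=P+(1-P')$, $x\le1-P$ and $x\le P'$. By (S5) and (S6), for a small constant $\kappa$ and $m\le\kappa B^{2-2^{1-d}}$, some assignment of types satisfies
$$
\delta+\mathrm{pr}(N>m)\ge\kappa m^{-1/2}.
$$

The case $d=1$ proves (a). For (b), take $B=\Delta-1$, $2^{-d}\le\eta$ and the largest permitted $m$. For large $\Delta$, we have $1/\Delta\le\kappa m^{-1/2}/2$. Hence $E(N)\ge\kappa m^{1/2}/2$, which proves (b) after reducing $\kappa$.

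**Part (c).** Run a zero-error executor with all nodes free. Blocking nodes that it did not evaluate leaves its observations unchanged. There are finitely many such alternatives, and it is almost surely correct on each. Almost surely, therefore, blocking any set of unevaluated nodes leaves the root's final label unchanged.

On the complete graph, use the two windows for $d=1$ and put $f=\rho e^{-\beta}/2$. With probability bounded away from zero, the following three events occur together:

1. The root is timely.
2. At least $fn$ other nodes are timely and have thresholds below $e^{-\beta}$.
3. The root's threshold lies between $e^{-\beta+\beta f/2}$ and $e^{-\beta+\beta f}$.

The root then accepts. If fewer than $fn/2$ nodes were evaluated, blocking all unevaluated nodes other than the root would make it reject. Hence $N\ge fn/2$ on this event.

**Part (d).** Take $B=\Delta-1$, make all nodes free, and let $d$ grow as specified below. We define *fragile* nodes within their own subtrees, with the parent held at 0. Let $f_i$ be the probability that a node of height $i$ is fragile.

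A leaf is fragile if it is timely and accepts, so $f_0=\rho e^{-\beta}$. A node of height $i\ge1$ is fragile if it is timely, at least $Bf_{i-1}/2$ of its children are fragile, and its threshold and acceptance probability satisfy
$$
\alpha-\gamma_i<U<\alpha,\qquad\gamma_i=e^{-\beta}wBf_{i-1}/4 .
$$
Since $f_{i-1}\le\rho$, we have $\gamma_i\le e^{-\beta}\le\alpha$ for large $d$. If $Bf_{i-1}\ge8$, Chebyshev's inequality shows that there are enough fragile children with probability at least $1/2$. Then $f_i\ge\rho\gamma_i/2$.

There is consequently a constant $0<\kappa_2<1$, depending only on $\beta$ and $L$, such that
$$
f_i\ge(\kappa_2/d)^{i+1}\qquad(0\le i\le d),
$$
provided that $B(\kappa_2/d)^{d+1}\ge8$. Choose the largest such $d$. Then $d\sim\log\Delta/\log\log\Delta$ and $d\log(d/\kappa_2)\sim\log\Delta$.

Say that a fragile node *survives* if it still accepts when all unevaluated nodes in its subtree are blocked. A surviving leaf must have been evaluated. Consider a fragile node of height $i\ge1$. Blocking cannot raise any child's label. If at least $Bf_{i-1}/4$ of its fragile children fail to survive, its acceptance probability falls by at least $\gamma_i$, and it rejects. A surviving node therefore has at least $Bf_{i-1}/4$ surviving fragile children.

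By the argument in (c), a fragile root survives almost surely. Subtrees of distinct children are disjoint, so
$$
E(N)\ge f_d\prod_{i=0}^{d-1}\frac{Bf_i}{4}.
$$
Since $f_d\ge1/B$, the logarithm of the right side is at least
$$
-\log B+d\log(B/4)-\tfrac12d(d+1)\log(d/\kappa_2)
=\Big\{\frac12-o(1)\Big\}\frac{(\log\Delta)^2}{\log\log\Delta}. \qquad\blacksquare
$$
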